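\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Loss of the optimal assignment by thresholding\\ the diagonal scaling of a random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharify, Gaubert and Grigori proposed to reduce an optimal assignment problem by scaling the $p$th Hadamard power of its matrix to a bistochastic matrix and deleting the entries below a threshold, by default $1/n$. We study the exact scaling of an $n\times n$ matrix with independent uniform entries, and show that increasing $p$ can destroy the solution. With high probability, and up to logarithmic factors in $p$, the threshold $1/n$ preserves the optimal permutation for $1\leq p\ll n$, loses it for $n\ll p\ll n^2$, and preserves it again for $p\gg n^2$. In the middle range no inverse polynomial threshold suffices. For $p=n^{1+\gamma}$ with fixed $0<\gamma<1$, some entry of the optimal permutation is at most $\exp(-n^{\min(\gamma/2,1-\gamma)-o(1)})$, and this exponent is sharp for $\gamma\leq 2/3$. In particular, the largest safe threshold at $p=n^{5/3}$ is $\exp(-n^{1/3+o(1)})$.

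\medskip
\noindent\emph{Keywords:} random assignment problem; entropy maximization; matrix diagonal scaling; sparsification; random spanning tree.
\end{abstract}

\section{Introduction}

Given a positive $n\times n$ matrix $A=(a_{ij})$, the optimal assignment problem asks for a permutation $\sigma$ maximizing $\prod_i a_{i\sigma(i)}$. One way to approach it is to compute the unique bistochastic matrix
\[
X(p)=(x_{ij}(p))=D_rA^{(p)}D_c,\qquad A^{(p)}=(a_{ij}^p),
\]
where $D_r$ and $D_c$ are positive diagonal matrices~\cite{SK,KY}. If $\sigma$ is unique, then $X(p)$ tends exponentially fast to its permutation matrix as $p\to\infty$~\cite{CSM,SGG}.

Sharify, Gaubert and Grigori~\cite{SGG} observed that $X(p)$ may be useful long before it has converged. Their preprocessing deletes the entries for which $x_{ij}(p)<t$ and solves the remaining sparse problem. They start from the heuristic value $t=1/n$, and increase $p$ until an approximate optimality certificate is satisfied. They leave open the a priori choice of a threshold which keeps an optimal permutation. When $\sigma$ is unique, the largest such threshold is
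\[
t^*(p):=\min_i x_{i\sigma(i)}(p).
\]

Later work has mostly measured the error in the objective. Schmitzer~\cite{Schmitzer} bounded the duality gap caused by truncating small entries, and Chizat~\cite{Chizat} characterized the concave schedules of $p$ for which the deformed Sinkhorn iteration of~\cite{SGG} solves the problem. The closest lower bound is due to Weed~\cite{Weed}. He exhibited a matrix with costs $-\log a_{ij}\in\{0,1\}$ for which $p$ must be of order $n$ before the cost of $X(p)$ approaches the optimum, and raised the question of the behaviour of $X(p)$ for independent random costs. Slow convergence alone does not harm the preprocessing, which only needs the optimal entries to stay above $t$. We know of no earlier result showing that they fail to do so on random instances.

Throughout this paper, \emph{the $a_{ij}$ are independent and uniform on $[0,1]$}. This is the test matrix ``rand'' of~\cite{SGG}. It is also the classical random assignment problem~\cite{Aldous}, since the costs $C_{ij}=-\log a_{ij}$ are exponential with mean one. The parameter $p=p(n)$ is deterministic, and ``with high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

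\begin{theorem}\label{th:main}
There is an absolute constant $\beta$ such that, if $n(\log n)^{\beta}\leq p\leq n^2/(\log n)^{\beta}$, then w.h.p.
\[
\frac{1}{(\log n)^{\beta}}\min\Bigl(\sqrt{\frac pn},\,\frac{n^2}{p}\Bigr)
\;\leq\;\log\frac1{t^*(p)}\;\leq\;(\log n)^{\beta}\sqrt{\frac pn},
\]
and $t^*(p)\leq\exp(-(\log n)^2)$.
\end{theorem}

The two bounds agree up to logarithmic factors when $p\leq n^{5/3}$. On the whole range, every inverse polynomial threshold deletes an entry of $\sigma$, and the largest entrywise distance between $X(p)$ and its limit is $1-o(1)$. The next theorem shows that the range is optimal up to logarithmic factors at both ends.

\begin{theorem}\label{th:ends}
If $1\leq p\leq n/(\log n)^4$, then w.h.p.\ $t^*(p)=(1+o(1))(p+1)/n$. If $p/(n^2\log n)\to\infty$, then w.h.p.\ $t^*(p)\geq1-n^{-2}$. In both cases the threshold $1/n$ preserves the optimal permutation w.h.p.
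\end{theorem}

These statements are asymptotic: the proof gives $\beta=1800$, which we have not tried to reduce. They concern the exact matrix $X(p)$ and the exact optimum, and do not prevent the reduced problem from having a nearly optimal value.

In Section~\ref{sec:dual}, we recall the law of the tree of tight entries of an optimal dual solution, regard $X(p)$ as a circulation, and prove Theorem~\ref{th:ends}. In Section~\ref{sec:tree}, we describe the tree at the length scale $\sqrt{p/n}$. This scale is suggested by the cubic law for nearly optimal matchings predicted by Aldous and Percus~\cite{AP}, which our proofs do not use. In Section~\ref{sec:upper}, we prove the upper bound on $\log(1/t^*)$.

In Section~\ref{sec:lower}, we prove the lower bound, which is our main contribution. If the scaling factors were close to the optimal dual solution, every long tight path would carry a flow close to $1/2$. This is impossible where two such paths merge, unless flow escapes through expensive arcs. In either case the two dual solutions disagree on many vertices. The disagreement gives many ways to change one cost so that $\sigma$ changes while $X(p)$ hardly moves. A double counting argument, in the style of the switching method for random graphs, then shows that matrices without a very small optimal entry are rare.

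\section{Dual variables and matrix scaling}\label{sec:dual}

We set $\omega=(\log n)^2$ and assume that $n$ is large.

\subsection{Background results}

Let $V_j$ be the minimal cost of assigning the first $n-1$ rows to the columns other than $j$. Put $u_i=\min_j(C_{ij}+V_j)$ for $1\leq i\leq n$, and call \emph{tight} the entries attaining these minima.

Replacing row $n$ by a copy of row $i<n$ gives a problem of optimal cost $u_i$. The two copies can be exchanged, so row $i$ has at least two tight entries. A cycle of tight entries would make an alternating sum of costs vanish. Hence, almost surely, each row $i<n$ has exactly two tight entries, and the resulting $n-1$ pairs of columns form a spanning tree. Row $n$ has one tight entry, in a column $\rho$ which we call the \emph{root}.

Let $T(j)$ be the parent of $j\neq\rho$ in this tree. Assign row $n$ to $\rho$, and every other row to its tight column farther from $\rho$. This permutation uses only tight entries, so it is $\sigma$. From now on we \emph{renumber the rows so that $\sigma$ is the identity}, and put
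\[
c_{ij}=p\,(C_{ij}+V_j-u_i)\geq0,\qquad\text{so that}\quad c_{ii}=c_{iT(i)}=0.
\]
We call $c_{ij}$ the \emph{cost} of the arc $(i,j)$ of the complete digraph on $\{1,\dots,n\}$. The arcs $(i,T(i))$ are the \emph{tree arcs}. Paths and cycles are directed and simple, whereas walks may repeat vertices. The cost of a cycle is $p$ times the change in the assignment cost when $\sigma$ is modified along it.

Define
\[
\Phi(u)=\sum_j(u-V_j)_+,\quad q_j=\int_{V_j}^\infty e^{-\Phi(u)}\,du,\quad s_i=\sum_j\min(q_i,q_j),\quad \pi_{ij}=\frac{\min(q_i,q_j)}{s_i}.
\]
Part (i) below is due to Nair, Prabhakar and Sharma~\cite{NPS}. The tree is studied in~\cite{CSS}, and its joint law with the dual variables appears in~\cite{Mordant,ATSP}. We include a proof of the form that we need.

\begin{proposition}\label{prop:law}
\begin{enumerate}
\item[(i)] The gaps between the ordered values of $V$ are independent, and the $k$th gap is exponential with rate $k(n-k)$.
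\item[(ii)] Given $V$, each rooted tree $(\rho,T)$ has probability at most $n\prod_{i\neq\rho}\pi_{iT(i)}$.
\item[(iii)] Given $V,\rho,T$, the rows are independent. The density of $u_i$ is proportional to $e^{-\Phi}$ on $[\max(V_i,V_{T(i)}),\infty)$, or on $[V_\rho,\infty)$ if $i=\rho$. Given also $u_i$, the variables $c_{ij}/p-(V_j-u_i)_+$, for the non-tree arcs $(i,j)$, are independent exponentials with mean one.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the original numbering of the rows. Suppose that some vector $V'$ produces a tree of tight pairs in the first $n-1$ rows, with row minima $u_i'$. Orienting the tree towards $j$ gives $V_j=\sum_{i<n}u_i'-\sum_{k\neq j}V_k'$, so $V'-V$ is constant. These rows are therefore parametrized by the tree with its edges labelled by the rows, by $V$ up to a constant, by the $u_i$, and by the non-tight entries. The linear map sending $(V,u)$, modulo a common constant, to the tight entries $u_i-V_j$ has determinant $\pm1$, since these entries form a tree.

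A row with tight columns $j,k$ requires $u_i\geq\max(V_j,V_k)$, and $C_{il}>(u_i-V_l)_+$ for the other columns. Integrating over the latter entries leaves the density $e^{-\Phi(u_i)}$. Likewise, row $n$ selects $\rho$ with probability $q_\rho$. This proves (iii), and shows that a tree has weight $\prod\min(q_j,q_k)$, the product being over its edges.

Order the columns by increasing $V_j$. The vector $(1,\dots,1,1-k,0,\dots,0)$, with $k-1$ ones, is an eigenvector of the Laplacian of these weights, with eigenvalue $s_k$, for $2\leq k\leq n$. Moreover $s_k=\int_{V_k}^\infty\Phi'e^{-\Phi}=e^{-\Phi(V_k)}$, and $s_1=1$. By the matrix-tree theorem, the total weight of the trees is
\[
\frac1n\prod_ks_k=\frac1n\exp\Bigl(-\sum_{k<n}k(n-k)(V_{k+1}-V_k)\Bigr),
\]
which gives (i). The conditional probability of $(\rho,T)$ is thus $n(q_\rho/s_\rho)\prod_{i\neq\rho}\pi_{iT(i)}$, and $q_\rho\leq s_\rho$.
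\end{proof}

Let $J$ be the set of the $\lceil n/2\rceil$ vertices with smallest $V_j$, and let $V_*$ be the $\lceil3n/4\rceil$th smallest value of $V$. We say that $i$ is \emph{wide} if $u_i\geq V_*$. Given $V,T,u$, a non-tree arc from a wide vertex to $J$ has an exponential cost with mean $p$.

\begin{lemma}\label{lem:regular}
W.h.p.\ the vector $V$ has the following properties. For all $i$,
\begin{equation}\label{eq:pi}
\pi_{ij}\leq\frac\omega n\ \text{ for all }j,\qquad \pi_{ij}\geq\frac1{\omega n}\ \text{ for }j\in J,\qquad\sum_{j\in J}\pi_{ij}\geq\frac12.
\end{equation}
Whatever its parent, each vertex is wide with conditional probability at least $2/\omega$. If $i$ is wide and $j\in J$, then $u_i-V_j\geq1/n$.

In addition, w.h.p.\ $u_i-V_j\leq5(\log n)/n$ for all $i,j$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:law}(i), the variables $\max V-\min V$, $V_*-\max_JV$ and $\Phi(V_*)$ have means asymptotic to $2(\log n)/n$, $(\log3)/n$ and $\log4$. Their variances are $O(n^{-2})$, $O(n^{-3})$ and $O(n^{-1})$. So w.h.p.\ the first is at most $3(\log n)/n$, the second is at least $1/n$, and the third is at most $2$.

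We have $\Phi'\leq n$, with equality beyond $\max V$. Hence $q_*:=\int_{V_*}^\infty e^{-\Phi}\geq e^{-2}/n$, and $\max_j q_j\leq4(\log n)/n\leq\Lambda q_*$ with $\Lambda=30\log n$. It follows that $q_i/\Lambda\leq\min(q_i,q_j)\leq q_i$ for $j\in J$, and that $nq_i/(2\Lambda)\leq s_i\leq nq_i$. This gives the first two bounds of~\eqref{eq:pi}. The third holds because $\pi_{ij}$ is nonincreasing in $V_j$. A vertex is wide with probability at least $q_*/\max_j q_j\geq1/\Lambda$. Finally, $u_i>\max V+2(\log n)/n$ has probability at most $n^{-2}$.
\end{proof}

\subsection{Potentials and circulations}

We write $X=X(p)$ in the form
\[
x_{ij}=\exp\bigl(h(j)-g(i)-c_{ij}\bigr),\qquad\text{so that}\quad g(i)-h(i)=\log(1/x_{ii})\geq0.
\]
We call $h(i)$ the \emph{level} of $i$. For every arc,
\begin{align}
h(j)&\leq g(i)+c_{ij},\label{eq:up}\\
h(j)&\geq g(i)+c_{ij}-\kappa\geq h(i)+c_{ij}-\kappa\qquad\text{if }x_{ij}\geq e^{-\kappa}.\label{eq:down}
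\end{align}
The off-diagonal entries of $X$ form a circulation, in which the flow through $i$ is $1-x_{ii}$. We fix a decomposition of this circulation into at most $n^2$ cycles $\Gamma$, with weights $\lambda_\Gamma>0$. In particular, every arc $(i,j)$ lies on a cycle all of whose arcs carry a flow of at least $x_{ij}/n^2$.

\begin{lemma}\label{lem:perturb}
Decrease the cost of one arc $e=(v,w)$, possibly to a negative value. Write the new bistochastic scaling as $x_{ij}'=\exp(h'(j)-g'(i)-c_{ij}')$. Then, for all $i,j$,
\[
|x_{ij}'-x_{ij}|\leq x_e'-x_e,\qquad g'(v)-h'(j)\geq g(v)-h(j).
\]
\end{lemma}

\begin{proof}
Give row $i$ the value $g(i)-g'(i)$ and column $j$ the value $h(j)-h'(j)$. If all values are equal, then $X'$ and $X$ agree outside $e$, hence everywhere. Otherwise, let $W$ be any nonempty proper set consisting of the rows and columns whose value exceeds some number. As $X$ and $X'$ have the same row and column sums,
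\[
\sum_{i\in W,\,j\notin W}(x_{ij}'-x_{ij})+\sum_{i\notin W,\,j\in W}(x_{ij}-x_{ij}')=0.
\]
Every term is positive, except possibly that of $e$ in the second sum. So $e$ occurs in that sum, and the other terms add up to $x_e'-x_e$. Every changed entry occurs for some $W$, which proves the first inequality. Row $v$ belongs to no such $W$, so its value is the smallest, which proves the second.
\end{proof}

\subsection{Small and large values of $p$}

The first half of the next proof shows that a nearly bistochastic matrix with good expansion has nearly constant scaling factors; see~\cite{KLR} for general results of this kind. The second half is a variant of the isolation argument of~\cite{MVV}.

\begin{proof}[Proof of Theorem~\ref{th:ends}]
Suppose that $1\leq p\leq n/(\log n)^4$. Give the edges of the complete bipartite graph of rows and columns the weights $y_{ij}=(p+1)a_{ij}^p/n$. Before renumbering, these are independent, have mean $1/n$ and lie in $[0,2p/n]$. Put $\eta=4(\log n)^{-3/2}$. By Chernoff's bound, w.h.p.\ all row and column sums are within $\eta$ of $1$. The cut of a set $W$ of at most $n$ nodes has mean weight at least $|W|/2$, so its weight is below $|W|/4$ with probability at most $2\exp(-|W|n/(48p))$. W.h.p.\ this happens for no $W$.

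Write $x_{ij}=y_{ij}e^{\varphi(i)-\varphi(j)}$, where $\varphi$ is a function on the $2n$ nodes. Let $W$ be an upper or lower level set of $\varphi$ with $1\leq|W|\leq n$. Summing the row and column errors over $W$, with opposite signs, shows that $\sum|x_{ij}-y_{ij}|\leq\eta|W|$, the sum being over the cut. The cut edges on which $\varphi$ varies by at least $16\eta$ satisfy $|x_{ij}-y_{ij}|\geq8\eta y_{ij}$, so they weigh at most $|W|/8$. The other cut edges weigh at least $|W|/8$, so they reach at least $|W|/16$ new nodes.

Thus moving the level by $16\eta$ multiplies $|W|$ by at least $17/16$. Starting from both extremes, we get $\max\varphi-\min\varphi=O(\eta\log n)=o(1)$. By Lemma~\ref{lem:regular}, $pC_{ii}=p(u_i-V_i)=o(1)$ uniformly in $i$. Hence $x_{ii}=(1+o(1))(p+1)/n$.

Suppose now that $p/(n^2\log n)\to\infty$, and put $\theta=5(\log n)/p$. Adding $\theta$ to every entry of $C$ outside the optimal permutation preserves that permutation. This map is injective, is a translation on each region where $\sigma$ is fixed, and multiplies the density by $e^{-\theta n(n-1)}=1-o(1)$. So w.h.p.\ $C$ lies in its image, and then every cycle has mean cost at least $5\log n$. Sum~\eqref{eq:down} around a cycle through $(i,j)$ with $\kappa=\log(n^2/x_{ij})$. This gives $x_{ij}\leq n^{-3}$ for all $i\neq j$.
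\end{proof}

\section{Geometry of the tree}\label{sec:tree}

In the rest of the paper we put $L=\sqrt{p/n}$ and assume that $\omega^{900}\leq L^2\leq n/\omega^{900}$. We use the parameters
\begin{gather*}
K=\frac{\min(L,n/L^2)}{\omega^{300}},\qquad D=\omega^{16}L,\qquad d_k=\frac{\omega^{14}L^2}{k},\\
\ell=\frac{L}{\omega^{17}},\qquad\ell_0=\frac L\omega,\qquad\ell_1=\omega^{32}L,\qquad\ell_2=\frac L{\omega K},\qquad F=\frac n{\omega^6\ell_1^2}.
\end{gather*}
Note that $K\geq\omega^{150}$. Theorem~\ref{th:main} will follow from the bounds $K\leq\log(1/t^*)\leq\omega D$. Lengths and numbers of trials below are at least $\omega$, and we ignore their rounding to integers, which only affects constant factors.

\subsection{Branches, basins and forks}

A \emph{$k$-branch} is a sequence of $k$ distinct non-root vertices, each followed by its parent. Let $\mu(i)$ be the smallest cost of a non-tree arc leaving $i$. Given $V,T,u$, the costs of the non-tree arcs are independent with densities at most $1/p$, so
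\begin{equation}\label{eq:mu}
\PP(\mu(i)\leq y\mid V,T,u)\leq y/L^2.
\end{equation}
The \emph{$m$-basin} of a branch $\gamma$ is the set of $w\in J$ whose tree path reaches $\gamma$ in at most $m$ steps, all its vertices before $\gamma$ satisfying $\mu>L^2/(2m)$.

A \emph{fork} consists of two upper $2\ell_1$-branches and a lower one, all disjoint, such that the first vertex of the lower branch is the parent of the last vertices of both upper branches. On each branch, the $3\ell$ vertices nearest to this junction form a \emph{leg}, which we divide into three \emph{segments} of $\ell$ vertices. The fork is \emph{clean} if $\mu>D$ on its three legs.

\begin{lemma}\label{lem:tree}
W.h.p.\ the following hold, for all $k$ with $\omega^6\leq k\leq\sqrt n/\omega^6$.
\begin{enumerate}
\item[(a)] Every $k$-branch has at least $k/4$ vertices in $J$ and at least $k/\omega$ wide vertices.
\item[(b)] Every branch with at most $2\ell_1$ vertices has at most $4\omega^{48}$ vertices with $\mu\leq D$.
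\item[(c)] For $\omega\leq m\leq k/\omega^4$, the $m$-basin of every $k$-branch has at least $mk/\omega^2$ elements.
\item[(d)] There are $n/(\omega^3k^2)$ disjoint $k$-branches.
\item[(e)] There are $F$ disjoint clean forks.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $V$ as in Lemma~\ref{lem:regular}, and a root $\rho$. Consider the model in which the $T(i)$, $i\neq\rho$, are independent with laws $\pi_{i\cdot}$, and the rest of each row is drawn as in Proposition~\ref{prop:law}(iii). We show that each assertion fails in this model with probability $e^{-\Omega(\omega)}$. Such a bound survives polynomially many union bounds. By Proposition~\ref{prop:law}(ii), summed over $\rho$, it transfers to the true model at the price of a factor $n^2$.

For (a) and (b), fix the first vertex of the branch and reveal the parents one after another. Then apply Chernoff's bound, using Lemma~\ref{lem:regular} and~\eqref{eq:mu}. In (b) the mean is at most $2\ell_1D/L^2=2\omega^{48}$.

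For the other assertions, call a vertex \emph{exposed} if it is the root or if its parent has been revealed. A \emph{trial} starts from an unexposed vertex. At each step it exposes the current vertex and moves to its parent, and it stops on reaching an exposed vertex. Suppose that a trial has at most $r$ steps and that $O(n/(\omega^2r))$ vertices are ever exposed. By~\eqref{eq:pi}, conditionally on the past:
\begin{itemize}
\item the trial reaches an exposed vertex with probability $O(1/\omega)$;
\item for any set $Z\subset J$ of previously exposed vertices and any $i\leq r$, it stops in $Z$ at step $i$ with probability at least $|Z|/(2\omega n)$.
\end{itemize}
Lower bounds on conditional probabilities of success allow us to compare with a binomial variable and to apply Chernoff's bound.

For (c), expose the branch $\gamma$ from its first vertex. By (a) we may assume that $|\gamma\cap J|\geq k/4$. Draw $N=n/(\omega^2m^2)$ independent uniform points of $J$, and run a trial of at most $m$ steps from each one that is still unexposed. By~\eqref{eq:mu}, all vertices exposed by a trial have $\mu>L^2/(2m)$ with probability at least $1/2$. So each point is found to be in the basin with conditional probability at least
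\[
s:=\frac12\cdot m\cdot\frac{k/4}{2\omega n}\cdot\frac12=\frac{mk}{32\omega n}.
\]
As $Ns\geq\omega/32$, at least $Ns/2$ of the draws lie in the basin, except with probability $e^{-\Omega(\omega)}$. On the other hand, the draws are independent of the rows. Given rows for which the basin has at most $s|J|/4$ elements, Markov's inequality bounds the probability of $Ns/2$ such draws by $1/2$. These rows therefore have probability $e^{-\Omega(\omega)}$. It remains to note that $s|J|/4\geq mk/\omega^2$.

For (d), run $N=n/(\omega^2k^2)$ trials of at most $5k$ steps. With conditional probability at least $1/2$, a trial gives a new $5k$-branch having at least $k/4$ vertices of $J$ in its middle fifth. We obtain $N/4$ such disjoint branches, which proves (d).

For (e), take $k=\ell_1$ and run $N$ further trials of at most $3k$ steps. Such a trial succeeds if it stops, after more than $2k$ steps, in the middle fifth of one of these branches that no earlier success has used. The successes give disjoint forks. As long as there are fewer than $N/8$ of them, the conditional probability of success is at least
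\[
k\cdot\frac{Nk/32}{2\omega n}=\frac1{64\omega^3}.
\]
We get at least $N/(128\omega^3)$ forks. By~\eqref{eq:mu}, they are independently clean with probability at least $1-9\ell D/L^2=1-9/\omega$. Thus at least $N/\omega^4=F$ are clean.
\end{proof}

\subsection{Cheap paths}

The first lemma connects long branches, while avoiding most of any prescribed weight. The second says that a long cheap path contains a long branch.

\begin{lemma}\label{lem:connect}
W.h.p.\ the following holds for $k\in\{\ell_0/4,\ell_0,\ell_1,\ell_2\}$. Let each of $\mathcal A$ and $\mathcal B$ be a family of $q\geq1$ disjoint $k$-branches, and give the vertices arbitrary non-negative weights of sum $I$. Then some walk, from the first vertex of a member of $\mathcal A$ to the last vertex of a member of $\mathcal B$, has cost at most $d_k$ and weight at most $\omega^{11}I/q$. It is a concatenation of at most $\omega/2$ branches, each with at most $2k$ vertices.
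\end{lemma}

\begin{proof}
The \emph{approach} of a $k$-branch is the set of vertices whose tree path reaches its first half in at most $k/(2\omega^4)$ steps. Disjoint $k$-branches have disjoint approaches, because a tree path which enters the first half of a branch stays on it for $k/2$ more steps.

Condition on $V,T,u$. By Lemma~\ref{lem:tree}, we may assume that every approach has at least $k^2/\omega^7$ vertices in $J$, that the second half of every $k$-branch has at least $k/(2\omega)$ wide vertices, and that there is a family $\mathcal H$ of $N=n/(\omega^3k^2)$ disjoint $k$-branches. These properties depend only on $V,T,u$.

Say that $\gamma$ is \emph{linked} to $\gamma'$ if $c_{ij}\leq\omega^{13}L^2/k$ for some $i$ in the second half of $\gamma$ and some $j$ in the approach of $\gamma'$, possibly with $i=j$. A link is absent with probability at most
\[
\exp\Bigl(-\frac k{2\omega}\cdot\frac{k^2}{\omega^7}\cdot\frac{\omega^{13}L^2}{kp}\Bigr)=\exp\Bigl(-\frac{\omega^2}{2N}\Bigr).
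\]
The links from one family of disjoint branches to another involve disjoint sets of arcs, so they are independent. There are at most $n^r$ families of $r$ disjoint $k$-branches. The probability that one of them is linked to fewer than $\min(4r,3N/4)$ members of $\mathcal H$ is thus at most $n^{5r}e^{-r\omega^2/8}$. The same bound holds for incoming links. Summing over $r$, we may assume that neither event ever occurs.

Now let $\mathcal A,\mathcal B$ and the weights be given, and put $q'=\min(q,N)$. The disjointness of the approaches gives $q\leq\omega^{10}N$, so $q'\geq q/\omega^{10}$. Discard a branch if its union with its approach weighs more than $20I/q'$. Within each of $\mathcal A,\mathcal B,\mathcal H$, a vertex lies in at most two such unions, so at most $q'/10$ members are discarded.

Any family of $r\geq0.9q'$ disjoint $k$-branches is linked to at least $\min(2r,0.6N)$ remaining members of $\mathcal H$. Hence the remaining members of $\mathcal A$ reach at least $0.6N$ members of $\mathcal H$ in $O(\log n)$ links, through remaining branches only. The same holds backwards from $\mathcal B$, and the two sets meet. Follow the resulting links, using tree arcs in between. The walk has cost $O(\log n)\,\omega^{13}L^2/k$ and weight $O(\log n)\,I/q'$, as required.
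\end{proof}

\begin{lemma}\label{lem:cheap}
W.h.p.\ the following holds for $k\in\{\ell_0,\ell_2\}$. Every cycle, and every path with at least $\omega k$ arcs, whose mean cost is at most $5L^2/(\omega k^2)$ contains a $k$-branch.
\end{lemma}

\begin{proof}
Condition on $V,T,u$, and put $\kappa=5L^2/(\omega k^2)$. Deleting the non-tree arcs of a counterexample leaves tree paths with at most $k$ vertices, each of which can be chosen in at most $nk$ ways. If there are $r\geq1$ non-tree arcs, there are at most $2rk$ arcs in all. The mean cost is then at most $\kappa$ with probability at most
\[
\frac{(2\kappa rk/p)^r}{r!}\leq(2e\kappa k/p)^r.
\]
A cycle has $r\geq1$ and consists of $r$ tree paths. A path with at least $\omega k$ arcs has $r\geq\omega-1$ and consists of $r+1$ tree paths. The expected number of counterexamples is therefore at most
\[
\sum_{r\geq1}(10e/\omega)^r+nk\sum_{r\geq\omega-1}(10e/\omega)^r=o(1).\qedhere
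\]
\end{proof}

We call $C$ \emph{typical} if it has a unique optimal permutation and satisfies the conclusions of Lemmas~\ref{lem:regular}, \ref{lem:tree}, \ref{lem:connect} and~\ref{lem:cheap}. The arguments are deterministic from here until Section~\ref{sec:count}.

\section{A sufficient threshold}\label{sec:upper}

\begin{theorem}\label{th:upper}
If $C$ is typical, then $t^*(p)\geq e^{-\omega D}$.
\end{theorem}

We first need two lemmas. Call a cycle of the decomposition \emph{heavy} if $\lambda_\Gamma\geq e^{-\omega}$. The other cycles have total weight at most $n^2e^{-\omega}=o(1)$. On a heavy cycle, \eqref{eq:down} holds with $\kappa=\omega$, so the level drops by at most $\omega$ at each step.

Let $U$ be a set of the form $\{h\geq y\}$ or $\{h\leq y\}$. An \emph{excursion} in $U$ is either a heavy cycle contained in $U$, or a maximal subpath in $U$ of another heavy cycle.

\begin{lemma}\label{lem:excursion}
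Consider an excursion with $M$ vertices. If it is a cycle, or if $M\geq2L$, then it contains at least $M/(8L)$ disjoint $\ell_0$-branches.
\end{lemma}

\begin{proof}
A maximal subpath in $\{h\geq y\}$ ends below $y+\omega$, and one in $\{h\leq y\}$ starts above $y-\omega$. In both cases its last level exceeds its first by at most $\omega$. Summing~\eqref{eq:down} shows that every excursion has cost at most $\omega M$.

If the excursion is a cycle with $M<2L$, Lemma~\ref{lem:cheap} gives one $\ell_0$-branch, which suffices. Otherwise it contains at least $M/(4L)$ disjoint paths with $2L$ vertices. At least half of them have cost at most $8\omega L$, and so mean cost at most $5\omega$. Lemma~\ref{lem:cheap} applies to each of these.
\end{proof}

For a set $W$ of real numbers, put
\[
\nu(W)=\sum_{\Gamma\text{ heavy}}\lambda_\Gamma\,\#\{i\in\Gamma:h(i)\in W\}.
\]
This is a measure of total mass at most $n$.

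\begin{lemma}\label{lem:pack}
The set $\{h\geq y\}$ contains at least $\nu([y+D,\infty))/(8L)$ disjoint $\ell_0$-branches, and the set $\{h\leq y\}$ contains at least $\nu((-\infty,y-D])/(8L)$.
\end{lemma}

\begin{proof}
An excursion which reaches distance $D$ from the level $y$ is a cycle or has at least $D/\omega-1\geq2L$ vertices. Take the branches given by Lemma~\ref{lem:excursion} in all these excursions, each with the weight of its cycle. Their total weight is at least the claimed number, and those through any one vertex weigh at most $1$.

We now use the standard greedy packing of subtrees. Select a branch whose last vertex is farthest from the root, remove all branches meeting it, and repeat. The removed branches all contain that last vertex, so each selection removes a weight of at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Suppose that $g(v)-h(v)>\omega D$. The interval $[h(v),g(v)]$ contains $\lfloor\omega\rfloor$ consecutive half-open intervals $W_1,W_2,\dots$ of length $D$. The heavy cycles through $v$ weigh at least $1/2$. After $v$, each of them is at level at least $g(v)-\omega$, and then returns to $h(v)$ dropping by at most $\omega$ per step. Hence $\nu(W_r)\geq1/2$ for every $r$.

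Consider the even indices only. At most $\log_2(2n)+1$ of the numbers $\nu(W_r)$ exceed the sum of their predecessors, since each of these doubles the running sum. The same holds for successors. So some even $r$ does neither. By Lemma~\ref{lem:pack}, each of the sets $\{h\leq\inf W_r\}$ and $\{h\geq\sup W_r\}$ contains $q=\lceil\nu(W_r)/(8L)\rceil$ disjoint $\ell_0$-branches.

Let $W$ be the closure of the upper half of $W_r$, and let $\psi$ be the projection of the real line onto $W$. Give the vertex $i$ the weight $\psi(g(i))-\psi(h(i))$ if $x_{ii}\leq1/e$, and the weight $0$ otherwise. Let $I$ be the sum of the weights.

Go around a heavy cycle, following the values $\psi(h(i)),\psi(g(i)),\psi(h(j)),\dots$. The total increase equals the total decrease. By~\eqref{eq:down}, a decrease is at most $\omega$, and occurs only on an arc $(i,j)$ with $h(j)\in W_r$. The heavy cycles through a vertex of positive weight weigh at least $1/2$. Summing over the heavy cycles therefore gives $I\leq2\omega\nu(W_r)$.

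Lemma~\ref{lem:connect} now gives a walk from below $W$ to above $W$, with at most $L$ vertices, cost at most $\omega^{15}L$ and weight at most $16\omega^{12}L$. Along it, the same sequence of values of $\psi$ increases by $D/2$. The increase is at most $c_{ij}$ on an arc, by~\eqref{eq:up}, and at most $1$ plus the weight at a vertex. Thus $D/2\leq\omega^{15}L+L+16\omega^{12}L$, which is false.
\end{proof}

\section{Loss of an optimal entry}\label{sec:lower}

The next theorem completes the proof of Theorem~\ref{th:main}.

\begin{theorem}\label{th:lower}
Let $\mathcal G$ be the set of typical matrices for which $t^*(p)\geq e^{-K}$. Then $\PP(\mathcal G)\to0$.
\end{theorem}

Its proof occupies the three following subsections. We put $\delta=\ell/50$ and $m=\ell/(\omega^3K)$.

\subsection{Variation of the levels near a fork}

\begin{lemma}\label{lem:fork}
Let $C$ be typical. There exist a number $y$, a family of $F/2$ disjoint forks, and a set $S$ of at least $F\ell/(4\omega)$ wide vertices, with the following properties.
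\begin{enumerate}
\item[(i)] Each of these forks has a segment on which $h\leq y$.
\item[(ii)] For each $v\in S$ there is $k=k(v)\in\{\ell_0/4,\ell_1\}$ such that $v$ is the $k$th vertex of a $2k$-branch and $h(v)\geq y+d_k+2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $F$ disjoint clean forks. To each of them attach the minimum, over its nine segments, of the highest level on the segment. Let $y$ be a median of these numbers. Half of the forks satisfy (i). In the other half, every segment has a vertex of level at least $y$. Let $S$ be the set of all wide vertices satisfying the condition in (ii). We divide the forks of the second half into two types.

A fork is of the first type if $h\geq y+\ell/20$ on one of its segments. Since $d_{\ell_1}=\ell/\omega$, this segment contributes at least $\ell/\omega$ vertices to $S$. We are done if there are $F/4$ such forks.

Otherwise, at least $F/4$ forks are of the second type: every segment has a vertex of level at least $y$ and a vertex of level less than $y+\ell/20$. Consider one of them, and recall that
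\[
x_{iT(i)}/x_{ii}=e^{h(T(i))-h(i)}.
\]
On an upper leg, go from a vertex of the first segment with $h<y+\ell/20$ to a vertex of the third with $h\geq y$. This takes at least $\ell$ steps, so $h(T(i))-h(i)\geq-1/20$ at one of them. For the last such $i$, we have $g(i)\geq h(T(i))\geq y$. Also $1-x_{ii}\geq e^{-1/20}x_{ii}$, so the flow through $i$ is at least $0.48$. Call $i_1,i_2$ the vertices found in this way on the two upper legs.

On the lower leg, go from a vertex of the first segment with $h\geq y$ to a vertex of the third with $h<y+\ell/20$. The level rises by at most $1/20$ on some tree arc $f$. Then $x_f\leq e^{1/20}(1-x_f)$, so $x_f\leq0.52$.

Follow each heavy cycle from $i_1$, and from $i_2$, whenever it contains these vertices, until it first uses $f$ or a non-tree arc. In the second case, call that arc a \emph{leak} of the cycle. If a cycle contains both vertices, the two passages end with different arcs, since the cycle enters the junction at most once. The leaks of this fork, weighted by their cycles, thus have total weight at least
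\[
2\times0.48-0.52-o(1)\geq0.4.
\]
The fork is clean, so a leak costs more than $D$. By~\eqref{eq:down}, its head has level at least $y+D-6\ell\omega\geq y+3D/4$.

Now take the leaks of all forks of the second type together. Consider an excursion in $\{h\geq y+D/2\}$ with $M$ vertices, containing the heads of $r\geq1$ leaks of its cycle. If it is the whole cycle, summing~\eqref{eq:down} gives $\omega M\geq rD$. Otherwise, sum~\eqref{eq:down} from the first of these heads to the last vertex of the excursion, whose level is below $y+D/2+\omega$. This gives $\omega M\geq D/4+(r-1)D$.

In both cases $M\geq8rL$, so the excursion contains $r$ disjoint $\ell_0$-branches by Lemma~\ref{lem:excursion}. The second quarter of each has at least $\ell_0/(4\omega)$ wide vertices. These belong to $S$, since $D/2\geq d_{\ell_0/4}+2\delta$. The cycles through a vertex weigh at most $1$, so
\[
|S|\geq\sum_{\Gamma\text{ heavy}}\lambda_\Gamma\,|\Gamma\cap S|\geq0.4\cdot\frac F4\cdot\frac{\ell_0}{4\omega}\geq\frac{F\ell}{4\omega}.\qedhere
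\]
\end{proof}

\subsection{Changing the optimum while barely changing the scaling}

Let $C\in\mathcal G$. Choose the objects of Lemma~\ref{lem:fork} by a fixed rule, together with one segment as in (i) in each fork. We call these the \emph{low segments}. An arc $e=(v,w)$ is \emph{admissible} if $v\in S$ and $w$ lies in the $m$-basin of a low segment which the tree path from $v$ does not meet in at most $m+1$ steps. In particular $w\notin\{v,T(v)\}$.

A tree path which meets a low segment stays in its fork for $\ell_1>m+1$ more steps. So the basins are disjoint, and each $v$ excludes at most one of them. By Lemma~\ref{lem:tree}(c), the number of admissible arcs is at least
\begin{equation}\label{eq:admissible}
\frac{F\ell}{4\omega}\cdot\frac F3\cdot\frac{m\ell}{\omega^2}=\frac{F^2\ell^3}{12\,\omega^6K}.
\end{equation}
To \emph{plant} an admissible arc $e=(v,w)$ is to replace its cost by $-z$, where
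\[
d_{k(v)}<z<d_{k(v)}+\delta.
\]
The entry $C_e$ becomes $u_v-V_w-z/p$. Since $z/p<1/n$, Lemma~\ref{lem:regular} shows that this value ranges over an interval of length $\delta/p$ contained in $(0,5(\log n)/n)$.

\begin{lemma}\label{lem:plant}
If $X'$ is the scaling after planting $e$, then $x_e'<e^{-2K}$, and $x_{ii}'\geq e^{-K}/2$ for all $i$.
\end{lemma}

\begin{proof}
The second assertion follows from the first by Lemma~\ref{lem:perturb}. Suppose that the first fails. The scaling depends continuously on the costs. Decrease the cost of $e$ from its original value towards $-z$, and stop as soon as its flow is at least $e^{-2K}$. In this proof, let $c',X',g',h'$ refer to that moment. Either $X'=X$ or $x_e'=e^{-2K}$, so Lemma~\ref{lem:perturb} gives
\begin{equation}\label{eq:jump}
g'(i)-h'(i)\leq2K\qquad\text{for all }i.
\end{equation}
Let $w=w_0,\dots,w_r$, with $r\leq m$, be the tree path from $w$ to its low segment. It does not contain $v$.

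\emph{Claim: for $i<r$, every non-tree arc leaving $w_i$ carries a flow less than $n^2e^{-3K}$.} Suppose that $(w_i,j)$ is an exception. It lies on a cycle whose arcs all carry at least $e^{-3K}$. Let $o$ be a vertex of this cycle maximizing $h'$. By~\eqref{eq:down}, the cycle and all its subpaths starting at $o$ have mean $c'$-cost at most $3K$.

Call a vertex \emph{terminal} if it is the last vertex of an $\ell_2$-branch. The tail $v$ of the modified arc is terminal. So a path or cycle without terminal vertices has its original costs, and contains no $\ell_2$-branch. As $3K\leq5L^2/(\omega\ell_2^2)$, Lemma~\ref{lem:cheap} shows that the cycle reaches a terminal vertex $o'$ at most $\omega\ell_2=L/K$ steps after $o$. Therefore
\[
h'(j)\leq h'(o)\leq h'(o')+3L.
\]
The vertex $w_i$ starts an $\ell_2$-branch. Lemma~\ref{lem:connect}, with $q=1$, gives a walk from $w_i$ to $o'$ with at most $L/K$ vertices and cost at most $d_{\ell_2}=\omega^{15}LK$. Since $c'\leq c$, the inequalities~\eqref{eq:up} and~\eqref{eq:jump} give
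\[
h'(o')\leq h'(w_i)+\omega^{15}LK+2L.
\]
Applying~\eqref{eq:down} to the arc $(w_i,j)$, we get
\[
\mu(w_i)\leq\omega^{15}LK+5L+3K<\tfrac12\omega^{20}LK=L^2/(2m).
\]
This contradicts the definition of the basin, and proves the claim.

A flow of at least $e^{-2K}$ enters $w_0$. By the claim and conservation of flow, every arc $(w_i,w_{i+1})$ carries at least $e^{-2K}-n^4e^{-3K}\geq e^{-3K}$. Hence $h'(w)\leq h'(w_r)+3Km$. On the other hand, Lemmas~\ref{lem:perturb} and~\ref{lem:fork} give
\[
g'(v)-h'(w_r)\geq g(v)-h(w_r)\geq h(v)-y\geq d_{k(v)}+2\delta>z+\delta.
\]
It follows that
\[
-2K\leq\log x_e'\leq h'(w)-g'(v)+z\leq3Km-\delta.
\]
This is impossible, because $\delta=\ell/50$, whereas $K$ and $Km$ are $o(\ell)$.
\end{proof}

\subsection{Counting the modified matrices}\label{sec:count}

For a position $e$ of the matrix, in the original numbering of the rows, let $\mathcal P_e$ be the set of matrices obtained from a member of $\mathcal G$ by planting an admissible arc at $e$. It is a projection of a Borel set, and so is Lebesgue measurable.

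\begin{lemma}\label{lem:mult}
A matrix belongs to at most $3\omega^{49}$ of the sets $\mathcal P_e$.
\end{lemma}

\begin{proof}
Let $C'$ be obtained from $C\in\mathcal G$ by planting $e=(v,w)$, and put $k=k(v)$. Both $w$ and $T(v)$ start a $k$-branch, and $v$ ends one. Apply Lemma~\ref{lem:connect} twice, and extract paths from the walks. Closing these paths by $e$ and by $(v,T(v))$, respectively, gives:
\begin{itemize}
\item a cycle $\Gamma$ containing $e$, whose cost in $C'$ is at most $d_k-z<0$, and whose other arcs cost at most $d_k$ each;
\item a cycle through $v$, avoiding $e$, of cost at most $d_k\leq d_{\ell_0/4}$.
\end{itemize}
By Lemma~\ref{lem:tree}(b), $\Gamma$ has at most $2\omega^{49}$ vertices with $\mu\leq D$. Here and below, $\mu$ and the costs of individual arcs are those of $C$.

Suppose that $C'$ is also obtained from $\widehat C\in\mathcal G$ by planting at a position $\hat e\neq e$. By Lemma~\ref{lem:plant}, the set of positions where $X'\geq e^{-K}/2$ contains the optimal permutations of $C$ and $\widehat C$, and contains neither $e$ nor $\hat e$. The two matrices agree on this set, so their optimal permutations coincide. They therefore have the same digraph, and the cost of a cycle in $C'$ has the same meaning for both.

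The matrix $\widehat C$ has no negative cycle, so $\hat e$ belongs to $\Gamma$. Its tail $\hat v$ differs from $v$. The second cycle above, constructed for $\widehat C$, passes through $\hat v$, avoids $\hat e$, and has cost at most $d_{\ell_0/4}$ in $C'$. Planting $e$ creates only one arc of negative cost, equal to $-z$. Hence the arc of this cycle leaving $\hat v$ costs at most $d_{\ell_0/4}+z\leq D$.

The arc $\hat e$ also costs at most $D$. One of these two arcs is not a tree arc, so $\mu(\hat v)\leq D$. This leaves at most $2\omega^{49}$ possibilities for $\hat v$, and $\hat v$ determines the arc $\hat e$ of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix a position $e$ and all entries other than $C_e$. Suppose that, for some value of $C_e$, the matrix lies in $\mathcal G$ and $e$ is admissible. Then the corresponding section of $\mathcal P_e$ contains an interval of length $\delta/p$, on which the exponential density is at least $1/2$. By Fubini's theorem,
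\[
\PP(\mathcal P_e)\geq\frac\delta{2p}\,\PP(C\in\mathcal G\text{ and }e\text{ is admissible}).
\]
Sum over $e$, and use~\eqref{eq:admissible}, Lemma~\ref{lem:mult} and $F^2\ell^4=n^2/\omega^{208}$. We obtain
\[
3\omega^{49}\geq\frac\delta{2p}\cdot\frac{F^2\ell^3}{12\,\omega^6K}\,\PP(\mathcal G)=\frac{n^2}{1200\,\omega^{214}Kp}\,\PP(\mathcal G).
\]
Since $K\leq n^2/(\omega^{300}p)$, this gives $\PP(\mathcal G)=O(\omega^{-37})$.
\end{proof}

\section{Conclusion}

For matrices with independent uniform entries, the success of thresholding the exact scaling $X(p)$ is not monotone in $p$. Up to logarithmic factors, the threshold $1/n$ fails precisely when $p$ lies between $n$ and $n^2$. For $p=n^{1+\gamma}$ with fixed $0<\gamma\leq2/3$, the largest threshold which keeps the optimal permutation is w.h.p.\ $\exp(-n^{\gamma/2+o(1)})$.

For $2/3<\gamma<1$, we have only shown that $\log(1/t^*)$ lies between $n^{1-\gamma-o(1)}$ and $n^{\gamma/2+o(1)}$. We conjecture that the lower bound is the true order. We have also not treated the matrices obtained by stopping Sinkhorn iteration at accuracy $1/n$, nor the Euclidean random instances of~\cite{SGG}.

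\end{document}
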